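# Graph Verification with $n\,2^{O(\sqrt{\log n})}$ Betweenness Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many betweenness queries are needed to decide whether a hidden connected graph equals a known connected graph with $n$ vertices and maximum degree $\Delta$. Such a query asks whether one vertex lies on a shortest path between two others. We give a deterministic, non-adaptive, polynomial-time algorithm that uses $n\,2^{O(\sqrt{\log n\log\Delta})}$ queries. The best earlier bound, even for the stronger distance oracle, was $n\,2^{O(\sqrt{\log n(\log\log n+\log\Delta)})}$. The improvement carries over to verification with distance queries and to learning with shortest path queries. If the known graph has polynomial growth, our algorithm needs only $n\,\mathrm{polylog}\,n$ queries. We also show that confirming just the edges of a binary tree takes $\Omega(n\log\log n)$ betweenness queries. This rules out the linear edge verification step of the earlier betweenness algorithm.

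## 1. Introduction and previous work

The operator of a network usually has a map of it, but can inspect the real network only through costly measurements of its routes. Checking the map with few measurements is the *graph verification* problem. Producing the map from nothing is the *graph learning*, or reconstruction, problem.

Both problems have been studied most for the distance oracle, which returns the distance between two given vertices. Bounded-degree graphs can be learned with $\tilde O(n^{3/2})$ distance queries in expectation (Kannan et al., 2018), and Buraczewski and Gawrychowski (2026) recently reduced this to $n^{4/3+o(1)}$. For verification, the best published bound known to us is the following.

**Theorem 1 (Kannan et al., 2015)** *A connected graph of maximum degree $\Delta$ can be verified with $n^{1+O(\sqrt{(\log\log n+\log\Delta)/\log n})}$ distance queries. It can be learned with the same number of shortest path queries.*

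Abrahamsen et al. (2016) introduced the weaker betweenness oracle and showed that $\tilde O(n^{3/2})$ queries still suffice for learning bounded-degree graphs. The main theorem of Janardhanan (2017) states that the verification bound of Theorem 1 also holds for betweenness queries.

In this paper we remove the $\log\log n$ term from all three of these near-linear bounds. For bounded degree, the number of queries per vertex falls from $2^{O(\sqrt{\log n\log\log n})}$ to $2^{O(\sqrt{\log n})}$. The order of the exponent improves whenever $\Delta=(\log n)^{o(1)}$, and its constant improves throughout the range $\Delta=n^{o(1)}$. In that range our exponent is $\sqrt{(10+o(1))\log\Delta\log n}$. The explicit bound in Section 3.3 of the arXiv version of Kannan et al. (2015) has exponent at least $\sqrt{(16\log\Delta+4\log\log n)\log n}$.

Two obstacles arise when a recursive algorithm uses betweenness queries.

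First, the shortest paths from a centre to the current set of vertices may leave that set and be much longer than its size. Distances therefore cannot be confirmed cheaply by following these paths. Buraczewski and Gawrychowski (2026, Section 3.4) discuss this difficulty. It affects the proof of Lemma 21 of Janardhanan (2017), which uses a query at a vertex that need not belong to the current set.

Second, the edges of the known graph are not cheap to confirm. Lemma 15 of Janardhanan (2017) claims that $O(n\Delta^2)$ queries suffice for this, and Section 2 shows that they do not. We therefore use neither lemma, and our proofs are self-contained.

Several ingredients of our algorithm come from earlier work. Recursion on overlapping cells, with centres allowed outside the cell, is due to Kannan et al. (2015). Threshold cuts that duplicate a boundary layer, and their analysis by a power of the cell size, follow the nearest neighbour structure of Indyk (2001). Graph medians were used to obtain balanced splits by Emamjomeh-Zadeh et al. (2016). Looking for the neighbours of a centre only inside its current cells appears in Buraczewski and Gawrychowski (2026). The main new step is Lemma 12, which finds a good cut defined by two *nearby* centres.

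### 1.1. The problem

We are given a connected graph $\hat G=(V,\hat E)$ with $n\ge4$ vertices and maximum degree $\Delta$, so that $2\le\Delta<n$. The hidden graph $G=(V,E)$ is any connected graph on $V$, with no restriction on its degrees. Both graphs are undirected and unweighted, and their distance functions are $\hat\delta$ and $\delta$. We must decide whether $E=\hat E$. Logarithms are to base 2.

**Definition 2** *The **betweenness query** $(u,v,w)$ returns true if $\delta(u,v)+\delta(v,w)=\delta(u,w)$, and false otherwise. It **agrees** if its answer is the one that $\hat G$ would give.*

## 2. Lower bound

A distance oracle confirms $\hat E\subseteq E$ with one query per edge. In this section we show that a betweenness oracle cannot do so with a constant number of queries per edge.

**Theorem 3** *Let $\hat G$ be a complete binary tree. Suppose a deterministic algorithm accepts $G=\hat G$ and rejects every connected $G$ of maximum degree 3 with $\hat E\not\subseteq E$. Then it makes $\Omega(n\log\log n)$ betweenness queries.*

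**Proof** Let the root have height $D$ and the leaves height 0. Write $\lambda(x,y)$ for the height of the lowest common ancestor of $x$ and $y$. Then
$$\hat\delta(x,y)=2\lambda(x,y)-\mathrm{height}(x)-\mathrm{height}(y).\tag{1}$$
Take an ordered pair of leaves $(u,v)$ with $j=\lambda(u,v)\ge2$, and let $v'$ be the parent of $v$. Form $G_{uv}$ by deleting the edge $v'v$ and adding the edges $v'u$ and $uv$. This graph is connected and has maximum degree 3, so it must be rejected.

Let $A$ and $B$ be the subtrees of height $j-1$ containing $v$ and $u$, respectively. Say that an ordered pair $(x,y)$ *exposes* $(u,v)$ if
$$x\in A,\qquad y\in B,\qquad \lambda(x,v)+\lambda(y,u)\le j.$$
We claim that a query agrees on $G=G_{uv}$ if no two of its entries expose $(u,v)$. We may assume that its entries are distinct, since otherwise the answer does not depend on the graph.

For $x,y\ne v$ we have
$$\delta(x,y)=\min\{\hat\delta(x,y),\ \hat\delta(x,v)+\hat\delta(u,y),\ \hat\delta(y,v)+\hat\delta(u,x)\}.\tag{2}$$
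Suppose that $\hat\delta(x,v)+\hat\delta(u,y)<\hat\delta(x,y)$. In $\hat G$, a vertex outside $A$ is at least as close to $u$ as to $v$, so the triangle inequality forces $x\in A$. In the same way $y\in B$. Now (1) gives $\lambda(x,v)+\lambda(y,u)<j$, so $(x,y)$ exposes $(u,v)$. Hence the distances between entries other than $v$ are unchanged. This proves the claim when $v$ is not an entry.

If $v$ is an entry, no other entry $y$ lies in $B$, because $(v,y)$ would expose $(u,v)$. By (2), both other entries satisfy $\delta(y,v)=\delta(y,u)+1=\hat\delta(y,v)+1$. So the answer is unchanged if $v$ is an end of the query. If $v$ is the middle entry, the answer is false in both graphs, since $v$ has degree 1. The claim follows.

Give $(u,v)$ the weight $1/(j2^j)$. The total weight is
$$W=\sum_{j=2}^D\frac{2^D\,2^{j-1}}{j2^j}=\Omega(n\log\log n).$$
A fixed $(x,y)$ exposes only pairs with $j=\lambda(x,y)$. For each value $i=\lambda(x,v)\in\{0,\dots,j-1\}$, there are at most $2^i$ choices of $v$ and $2^{j-i}$ choices of $u$. Thus $(x,y)$ exposes weight at most 1, and one query distinguishes $\hat G$ from graphs of total weight at most 6. The queries made on $\hat G$ must distinguish it from every $G_{uv}$, so there are at least $W/6$ of them. ■

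## 3. Definitions

**Definition 4** *Let $N(v)$ and $\hat N(v)$ consist of $v$ and its neighbours in $G$ and in $\hat G$, respectively. The **growth function** of $\hat G$ is*
$$\gamma(R)=\max_{v\in V}|\{w\in V:\hat\delta(v,w)\le R\}|.$$

In particular, $2\le\gamma(5)\le1+\Delta\sum_{i=0}^4(\Delta-1)^i\le\Delta^5$.

**Definition 5** *For two centres $o,z\in V$, the **gain** of a vertex $y$ in $G$ and in $\hat G$ is, respectively,*
$$f_{o,z}(y)=\delta(o,y)-\delta(z,y),\qquad \hat f_{o,z}(y)=\hat\delta(o,y)-\hat\delta(z,y).$$

**Definition 6** *A **cell** is a pair $(X,Y)$ with $X\subseteq Y\subseteq V$. Its **core** is $X$ and its **size** is $|Y|$. The cell is **sound** if $N(x)\subseteq Y$ for every $x\in X$.*

We maintain a list of cells in which every vertex belongs to exactly one core. Empty cores are allowed. We write $Y_x$ for the second set of the cell whose core contains $x$. If this cell is sound, $Y_x$ contains every hidden neighbour of $x$.

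## 4. Main result

Theorem 7 is the main result. Theorem 8 comes from the same algorithm and is stronger when balls in $\hat G$ grow slowly.

**Theorem 7** *There is a deterministic, non-adaptive, polynomial-time algorithm for graph verification that makes*
$$O\!\left(\Delta^{10}\,n\,2^{\sqrt{10\log n\log\Delta}}\,\log n\log\log n+\Delta^{31}n\right)$$
*betweenness queries. This is $n^{1+O(\sqrt{\log\Delta/\log n})}$ for every $\Delta$, and $n\,2^{O(\sqrt{\log n})}$ for bounded $\Delta$.*

**Theorem 8** *For every integer $1\le r\le n$, there is such an algorithm that makes*
$$O\!\left((r^2\log\log n+\Delta)\,\gamma(5r)^2\,n^{1+1/r}\right)$$
*betweenness queries. In particular, for constants $d>0$ and $0<\alpha\le1$:*

- *if $\gamma(R)=O(R^d)$, then $O(n\log^{2d+2}n\log\log n)$ queries suffice;*
- *if $\gamma(R)=2^{O(R^\alpha)}$, then $n\,2^{O((\log n)^{\alpha/(1+\alpha)})}$ queries suffice.*

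The algorithm repeatedly splits a largest cell according to the gain for two nearby centres. It deals with the two obstacles of Section 1 as follows.

- It confirms gains, without confirming the distances that define them. This requires only a short path between the two centres, however far they are from the cell.
- It confirms the edges of that path at the moment they are needed. The earlier splits make each such test as cheap as one pass over the current cell.

### 4.1. Edge verification

For $uv\in\hat E$, the procedure Edge-Test$(u,v)$ makes the queries $(u,w,v)$ for all $w\in Y_u\setminus\{u,v\}$.

**Lemma 9** *If all current cells are sound and all queries of Edge-Test$(u,v)$ agree, then $uv\in E$.*

**Proof** All these queries are false in $\hat G$. Suppose $uv\notin E$, and let $w$ follow $u$ on a shortest path from $u$ to $v$ in $G$. Then $w\in N(u)\subseteq Y_u$ and $w\notin\{u,v\}$. So the query $(u,w,v)$ is made and returns true, a contradiction. ■

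A path of confirmed edges lets us confirm gains.

**Lemma 10** *Let $o=z_0,z_1,\dots,z_\ell=z$ be a path in both $G$ and $\hat G$, and let $y\in V$. If the queries $(z_i,z_{i+1},y)$ and $(z_{i+1},z_i,y)$ agree for all $0\le i<\ell$, then $f_{o,z}(y)=\hat f_{o,z}(y)$.*

**Proof** Since $z_iz_{i+1}\in E$, the difference $\delta(z_i,y)-\delta(z_{i+1},y)$ lies in $\{-1,0,1\}$. It is $1$ exactly when the first query is true, and $-1$ exactly when the second is true. The same holds in $\hat G$, so the two graphs give the same difference. Summing over $i$ proves the lemma. ■

### 4.2. Non-edge verification

We exclude hidden edges by splitting sound cells into smaller sound cells. A *cut* is a triple $(o,z,g)$ with $o,z\in V$ and $g$ an integer. Writing $\hat f=\hat f_{o,z}$, we define the two *children* of a cell $(X,Y)$ by
$$X_1=\{x\in X:\hat f(x)\ge g-2\},\qquad Y_1=\{y\in Y:\hat f(y)\ge g-4\},$$
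$$X_2=\{x\in X:\hat f(x)<g-2\},\qquad Y_2=\{y\in Y:\hat f(y)<g\}.$$
Both children are cells, and their cores partition $X$.

**Lemma 11 (Recursion step)** *If $(X,Y)$ is sound and $f_{o,z}=\hat f_{o,z}$ on $Y$, then both children are sound.*

**Proof** Let $x\in X$ and $y\in N(x)$. Both vertices lie in $Y$. Their hidden distances to any centre differ by at most 1, so $|\hat f(x)-\hat f(y)|=|f_{o,z}(x)-f_{o,z}(y)|\le2$. Hence $x\in X_1$ implies $y\in Y_1$, and $x\in X_2$ implies $y\in Y_2$. ■

The next lemma provides a cut whose centres are close and whose children do not overlap too much. It concerns only $\hat G$.

**Lemma 12 (Finding a cut)** *Let $h,k\ge1$ be integers, and put*
$$r=hk,\qquad s=\gamma(5h)^{k+1},\qquad m=r\lceil\log(8\log s)\rceil.\tag{3}$$
*For every $Y\subseteq V$ with $|Y|>s$, there is a cut $(o,z,g)$ with $\hat\delta(o,z)\le40m$ and the following property. Let $p$ and $q$ be the fractions of $Y$ on which $\hat f_{o,z}\ge g$ and $\hat f_{o,z}\ge g-4$, respectively. Then*
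$$\frac1s\le p\le\frac{10}{11}\qquad\text{and}\qquad q^{1+1/r}\le p.$$

**Proof** Let $o$ be a median of $Y$, that is, a vertex of $V$ minimising $\sum_{y\in Y}\hat\delta(o,y)$. We show that if no suitable cut exists, then some vertex has a smaller sum.

Let $P(z,g)$ be the fraction of $Y$ on which $\hat f_{o,z}\ge g$. Call $(z,g)$ *admissible* if $g\ge1$ and $\hat\delta(o,z)\le\min\{40m,10g\}$. For such a pair, $\hat f_{o,z}\ge-10g$ everywhere, by the triangle inequality. The average of $\hat f_{o,z}$ over $Y$ is at most 0, by the choice of $o$. Hence $gP(z,g)-10g(1-P(z,g))\le0$, which gives
$$P(z,g)\le10/11\quad\text{for every admissible }(z,g).\tag{4}$$

Suppose the lemma fails for $Y$. By (4), every admissible pair with $P(z,g)\ge1/s$ must then satisfy
$$P(z,g-4)>P(z,g)^{r/(r+1)}.\tag{5}$$
Lowering $g$ cannot decrease $P(z,g)$, so (5) can be iterated for as long as the pair stays admissible.

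Put $b=\gamma(5h)$, and note that $h$ divides $m$. For $i=0,1,\dots,8m/h$, we construct a vertex $c_i$ with
$$\hat\delta(o,c_i)\le5hi\qquad\text{and}\qquad P(c_i,hi)\ge b^{-k}.\tag{6}$$
We start with $c_0=o$, for which $P(o,0)=1$. Given $c_i$ with $i<8m/h$, we first move the centre and then lower the threshold.

*Moving the centre.* The set $S=\{y\in Y:\hat f_{o,c_i}(y)\ge hi\}$ has size at least $|Y|/b^k>b$. For each $y\in S$, fix a shortest path from $c_i$ to $y$ in $\hat G$. Assign $y$ to the vertex of this path at distance $\min\{5h,\hat\delta(c_i,y)\}$ from $c_i$. At most $b$ vertices receive anything, so some vertex $c_{i+1}$ receives at least $|S|/b>1$ members of $S$.

A vertex at distance less than $5h$ from $c_i$ can receive only itself. So $\hat\delta(c_i,c_{i+1})=5h$, and every $y$ assigned to $c_{i+1}$ satisfies $\hat\delta(c_{i+1},y)=\hat\delta(c_i,y)-5h$. Therefore
$$\hat\delta(o,c_{i+1})\le5h(i+1)\qquad\text{and}\qquad P(c_{i+1},hi+5h)\ge b^{-k-1}=1/s.$$

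*Lowering the threshold.* Every pair $(c_{i+1},g)$ with $g\ge h(i+1)$ is admissible. Apply (5) $h$ times, lowering the threshold from $hi+5h$ to $h(i+1)$. Since $(1+1/r)^h\ge1+h/r=(k+1)/k$, we obtain
$$P(c_{i+1},h(i+1))\ge s^{-(r/(r+1))^h}\ge s^{-k/(k+1)}=b^{-k}.$$
This proves (6) for $i+1$.

Let $c$ be the last vertex constructed. Then $\hat\delta(o,c)\le40m$ and $P(c,8m)\ge1/s$. Every pair $(c,g)$ with $g\ge4m$ is admissible, so we may apply (5) another $m$ times. Since $(1+1/r)^m\ge2^{m/r}\ge8\log s$, this gives
$$P(c,4m)\ge s^{-1/(8\log s)}=2^{-1/8}>10/11.$$
This contradicts (4). ■

The proof yields a cut with $1\le g<n$. Such a cut can be found without queries, in time polynomial in $n$ and $r$, by trying all triples.

We can now state the algorithm. Its parameters are a stopping size $n_0\ge1$ and positive integers $h(t),k(t)$ for each integer $t$ with $n_0<t\le n$. These define $r(t),s(t),m(t)$ through (3), and we require $s(t)<t$.

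**Algorithm 1: Verification by splitting cells**

1. Start with the single cell $(V,V)$.
2. While some cell has size greater than $n_0$:
   - (a) Choose a cell $(X,Y)$ of largest size, and put $t=|Y|$.
   - (b) Find a cut $(o,z,g)$ for $Y$ by Lemma 12, with parameters $h(t),k(t)$. Let $o=z_0,\dots,z_\ell=z$ be a shortest path in $\hat G$.
   - (c) Run Edge-Test$(z_i,z_{i+1})$ for all $0\le i<\ell$.
   - (d) Query $(z_i,z_{i+1},y)$ and $(z_{i+1},z_i,y)$ for all $0\le i<\ell$ and $y\in Y$.
   - (e) Replace $(X,Y)$ by its two children.
3. For every $u\in V$:
   - (a) Run Edge-Test$(u,v)$ for every $v\in\hat N(u)\setminus\{u\}$.
   - (b) For every $v\in Y_u\setminus\hat N(u)$, query $(u,w,v)$, where $w$ is an interior vertex of a shortest path from $u$ to $v$ in $\hat G$.
4. Accept if and only if all queries agree.

Lemma 12 gives $0<p\le q<1$. Hence both children have positive size and are smaller than their parent, and the loop terminates. The cells and the queries depend only on $\hat G$, so the algorithm is non-adaptive.

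**Lemma 13** *Algorithm 1 accepts if and only if $G=\hat G$.*

**Proof** If $G=\hat G$, all queries agree. Conversely, suppose that all queries agree. The initial cell is sound. Consider an iteration that begins with sound cells. By Lemma 9, the path chosen in step 2(b) is a path in $G$. By Lemma 10, $f_{o,z}=\hat f_{o,z}$ on $Y$. By Lemma 11, both children are sound. So all cells are sound throughout.

Step 3(a) and Lemma 9 now give $\hat E\subseteq E$. Suppose that $uv\in E\setminus\hat E$. By soundness, $v\in Y_u\setminus\hat N(u)$. The corresponding query in step 3(b) is true in $\hat G$. It is false in $G$, because no third vertex lies between adjacent vertices. This contradiction shows that $E=\hat E$. ■

It remains to count the queries.

**Lemma 14** *Let $\psi:[1,n]\to[1,\infty)$ and $K,L\ge1$. Suppose that for every integer $t$ with $n_0<t\le n$,*
$$r(t)\le L,\qquad s(t)\le K\psi(t),\qquad \psi(t')\le(t'/t)^{1/r(t)}\,\psi(t)\quad\text{for all }1\le t'\le t.\tag{7}$$
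*Then Algorithm 1 performs at most $11Ln\psi(n)$ iterations and makes*
$$O\!\left(KL^2\,n\,\psi(n)\log\log n+\Delta n_0n\right)$$
*queries.*

**Proof** Let $\Phi$ be the sum of $|Y|\,\psi(|Y|)$ over the current cells. It starts at $n\psi(n)$ and stays positive.

Consider an iteration that splits a cell of size $t$, and write $r,s,m$ for its parameters. The children have sizes $qt$ and $(1-p)t$. By (7), their total contribution to $\Phi$ is at most $t\psi(t)$ times
$$q^{1+1/r}+(1-p)^{1+1/r}\le p+(1-p)\left(1-\frac pr\right)=1-\frac{p(1-p)}r\le1-\frac1{11rs}.$$
So $\Phi$ drops by at least $t\psi(t)/(11rs)$.

Since $t>s$ and $\psi(t)\ge1$, this drop is at least $1/(11L)$, which bounds the number of iterations. Since $s\le K\psi(t)$, the drop is also at least $t/(11KL)$. Hence the sizes of all the cells that are ever split sum to at most $11KLn\psi(n)$.

The cell being split is a largest one, so $|Y_{z_i}|\le t$ for every vertex $z_i$ of the path, even if $z_i\notin Y$. Step 2(c) therefore makes at most $\ell t$ queries, and step 2(d) makes $2\ell t$. As $s<n$, we have $\ell\le40m=O(L\log\log n)$. Summing over the iterations gives the first term of the bound. In step 3 every cell has size at most $n_0$, so that step makes at most $(\Delta+1)n_0n$ queries. ■

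**Proof [Proof of Theorem 7]** Put $\beta=5\log\Delta$, so that $\gamma(5)\le2^\beta$. Choose
$$n_0=\Delta^{30},\qquad h(t)=1,\qquad k(t)=\left\lceil\sqrt{(2\log t)/\beta}\right\rceil,\qquad\psi(t)=2^{\sqrt{2\beta\log t}}.$$
Then $r(t)=k(t)$, so we may take $L=O(\sqrt{\log n})$. Also,
$$\log s(t)\le\beta(k(t)+1)\le\sqrt{2\beta\log t}+2\beta,$$
so we may take $K=\Delta^{10}$. For $t>n_0$ we have $\log t>6\beta$, and the right-hand side is less than $(1/\sqrt3+1/3)\log t<\log t$. Thus $s(t)<t$, as the algorithm requires.

For $1\le t'\le t$, concavity of the square root gives
$$\log\psi(t')\le\log\psi(t)-\sqrt{\frac{\beta}{2\log t}}\,\log\frac t{t'}\le\log\psi(t)-\frac1{r(t)}\log\frac t{t'}.$$
So (7) holds. Lemmas 13 and 14 give correctness and the stated number of queries. Since $\psi(n)\le n^{\sqrt{10}}$, the number of iterations and the running time are polynomial.

Finally, both $\log\Delta$ and $\log\log n$ are $O(\sqrt{\log n\log\Delta})$, which gives the simplified bounds. When $\Delta=n^{o(1)}$ they are both $o(\sqrt{\log n\log\Delta})$, which gives the constant quoted in Section 1. ■

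**Proof [Proof of Theorem 8]** Choose $h(t)=r$, $k(t)=1$ and $n_0=\gamma(5r)^2$. Then $s(t)=n_0<t$, and (7) holds with $\psi(t)=t^{1/r}$, $K=n_0$ and $L=r$. Lemmas 13 and 14 give the general bound. For the two special cases, take $r=\lceil\log n\rceil$ and $r=\lceil(\log n)^{1/(1+\alpha)}\rceil$, respectively. ■

### 4.3. Other oracles

Theorem 7 improves both parts of Theorem 1. A shortest path query returns one shortest path of $G$ between two given vertices.

**Corollary 15** *A connected graph of maximum degree $\Delta$ can be verified with $n\,2^{O(\sqrt{\log n\log\Delta})}$ distance queries, and learned with $n\,2^{O(\sqrt{\log n\log\Delta})}$ shortest path queries. Both algorithms are deterministic and run in polynomial time.*

**Proof** Three distance queries determine the answer to a betweenness query, which gives the first statement. Let $F$ be the resulting bound for known graphs of maximum degree at most $\Delta$.

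For learning we use the greedy algorithm of Kannan et al. (2015), and repeat its analysis with the new value of $F$. The first $n-1$ queries, all from one vertex, give a connected spanning subgraph $H$ of $G$. Let $U$ be the set of vertex pairs that are neither edges of $H$ nor known to be non-edges of $G$.

For each $ab\in U$, one of the at most $F$ distance queries that verify $H$ distinguishes $H$ from $H+ab$. Hence, while $U\ne\emptyset$, there is a pair $(u,v)$ whose distance in $H$ is shortened by each of at least $|U|/F$ members of $U$. Query such a pair.

- If the returned path is shorter than the distance in $H$, it contains an edge outside $H$. Move that edge from $U$ to $H$.
- Otherwise none of these members of $U$ is an edge of $G$. Delete them from $U$.

The first outcome occurs at most $\Delta n/2$ times. The second multiplies $|U|$ by at most $1-1/F$, so it occurs $O(F\log n)$ times. When $U$ is empty, $H=G$. ■

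## 5. Open problems

We have not determined the optimal number of queries per vertex for bounded-degree graphs. In particular, we do not know whether $2^{O(\sqrt{\log n})}$ can be replaced by $2^{o(\sqrt{\log n})}$. Janardhanan (2017) asked for a bound of the form $\tilde O(nf(\Delta))$ with distance queries. Theorem 8 gives $\tilde O(n)$ with betweenness queries for graphs of polynomial growth, but not for all graphs.

Theorem 3 separates the two oracles for the task of confirming edges. It would be interesting to know how large the gap between them can be for full verification of the same graph $\hat G$.
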